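# Globally Optimal k-means Clustering of Noisy Data in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal k-means clustering of $n$ points in $\mathbb R^d$ can be found in time $O(n^{dk+1})$ by enumerating Voronoi partitions. In the worst case the exponent must grow with the parameters, unless FPT = W[1]. We show that this growth disappears when the observations are noisy. Let $n$ arbitrary points of the unit ball be perturbed by Gaussian noise of standard deviation $\sigma$. For all fixed $k$ and $d$, a deterministic algorithm returns the exact optimum of the perturbed dataset, with high probability, in expected time $O\big(n+n^{d/(d+1)}(1/\sigma+\log n)^{O(dk)}\big)$. This is linear in $n$ as soon as $\sigma\ge n^{-c}$, for some $c=c(k,d)>0$. No separation or cluster structure is assumed. A second algorithm is correct on every input, and its expected time has exponent $1+dk/4$. Both rest on an isolation theorem: at every scale, the nearly optimal sets of centres occupy few boxes.

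## 1 Introduction

Consider a dataset $S=\{p_1,\dots,p_n\}\subset\mathbb R^d$ and an integer $k\ge2$. A partition of $S$ into clusters $S_1,\dots,S_k$ with means $m_1,\dots,m_k$ has squared error

$$\sum_{j=1}^k\sum_{p\in S_j}\|p-m_j\|^2 ,$$

and we want a partition for which this number is exactly minimum.

Lloyd's heuristic [14] stops at a local optimum, and the exact problem is NP-hard already for $k=2$ [2] or $d=2$ [15]. Inaba, Katoh and Imai [13] solve it in time $O(n^{dk+1})$ by listing all Voronoi partitions. Gómez, Tîrnăucă, Balcázar, Montaña and Castillo Villar [11] work out this method through cell arrangements and refine it in special cases. Their aim is to compute true optima of benchmark datasets, against which heuristics can be measured. The obstacle is the exponent.

For $d=1$, the discretization problem of [11], time $O(n\log n)$ suffices [8]. In the plane, Bai, Fomin and Xu [4] have lowered the exponent to $O(k/(\log k)^{2/3})$. They also prove that the problem is W[1]-hard in $k$ for every $d\ge3$, and in $d$ for every $k\ge2$. An exponent independent of $k$ and $d$ is therefore not to be expected in the worst case.

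Most datasets, however, consist of measurements, and measurements are noisy. We study the exact problem in the smoothed model of Spielman and Teng [17]. An adversary chooses points $a_1,\dots,a_n$ in the unit ball, and the dataset is

$$p_s=a_s+\sigma g_s,\qquad s=1,\dots,n,$$

where $0<\sigma\le1$ and the $g_s$ are independent standard Gaussian vectors. The algorithm sees $\sigma$ and the $p_s$, and must cluster the $p_s$ optimally. We prove (Theorem 2) that for every $t\ge\ln n$ this can be done with probability at least $1-e^{-t}$ in expected time

$$O\Big(n+n^{d/(d+1)}\,(1/\sigma+t)^{O(dk)}\Big).$$

Thus on noisy data the problem is fixed-parameter tractable in $k$, $d$ and $1/\sigma$, with a linear dependence on $n$. This algorithm does not certify its answer. We also give one that never errs, and whose expected time has exponent $1+dk/4$ (Theorem 3).

To our knowledge, no exact algorithm with an exponent independent of $k$ and $d$ was known even for a sample from one standard Gaussian. The smoothed analysis of k-means in [3] bounds the number of steps of Lloyd's heuristic, which need not reach the optimum. Fast exact algorithms exist for stable instances [1, 10], whose optimum survives a distortion of the distances by a constant factor. Adding noise does not make overlapping clusters stable. The classical asymptotic theory [16] assumes that the expected error has a unique, nondegenerate minimum, which the adversary can prevent.

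The difficulty is visible when $k=2$ and all $a_s=0$. The expected error is then invariant under rotations, so it has a whole sphere of minima, and only the noise selects the winner. Branch and bound on the centres (as in [12]) is the natural approach. The obvious estimate of the mean squared error on a box of side $\delta$ has accuracy about $\delta^2$, while the noise has size about $n^{-1/2}$. One should therefore expect some $n^{(d-1)/4}$ boxes to survive along the sphere.

We overcome this in two steps. Section 3 shows that few boxes come within about $\sqrt{\delta^3/n}$ of the optimum, whatever the adversary does. Section 4 shows how to estimate the minimum on a box to that accuracy in sublinear time.

Several ingredients have precedents. Isolation of optima by noise goes back, for linear objectives, to Beier and Vöcking [6]. Comparing a random input with a statistically similar deformation of it is a standard device in probability; see Chatterjee [7]. We split the error into a smooth part and a small random remainder in the spirit of Pollard [16], and we estimate the density with a flat-top kernel (see [9]).

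## 2 Preliminaries

A *configuration* is a tuple of centres $q=(q_1,\dots,q_k)\in\mathbb R^{dk}$. We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$ and $|\cdot|$ for the maximum norm on $\mathbb R^{dk}$. Put

$$f_q(x)=\min_j\|x-q_j\|^2,\qquad F(q)=F_S(q)=\frac1n\sum_{s=1}^n f_q(p_s),\qquad \mathrm{OPT}=\min_qF(q).$$

The *Voronoi partition* of $q$ sends each point to a nearest centre, with ties going to the smallest index. A set $C$ of $N$ points with mean $m$ satisfies

$$\sum_{p\in C}\|p-y\|^2=\sum_{p\in C}\|p-m\|^2+N\|y-m\|^2. \tag{1}$$

Hence $n\cdot\mathrm{OPT}$ is the least squared error. The Voronoi partition of a minimizer of $F$ is optimal, and each of its nonempty clusters has its centre as its mean.

Constants hidden by $O(\cdot)$ depend only on $k$ and $d$, and those in exponents are absolute. Running times count arithmetic operations and comparisons on real numbers. The floor function is used only to place each input point in a grid. Without it, the term $n$ in our bound becomes $n\log n$.

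### 2.1 Cell Enumeration

**Proposition 1 ([5]).** *Given $l$ real polynomials of degree at most $D\ge2$ in $N$ variables, all sign vectors that they realize on $\mathbb R^N$ can be listed with $l^{N+1}D^{O(N)}$ operations.*

The Voronoi partition of $q$ is determined by the signs of the polynomials $\|p-q_i\|^2-\|p-q_j\|^2$. So, as in [11, 13], the labelled Voronoi partitions of any $l\ge1$ points can be listed in time $O(l^{dk+1})$. We call it *full enumeration* to do this for all of $S$ and keep the best partition.

### 2.2 Noisy Datasets

Divide all coordinates by $\sigma$, so that $p_s=a_s+g_s$ with $\|a_s\|\le1/\sigma$. Fix $t\ge\ln n$, and let $M$ be the least power of two with

$$M\ge C_0(1/\sigma+t).$$

Here $C_0=C_0(k,d)$ is large enough that a factor $M$ absorbs any of the constants below. If $n\le M^{60}$, full enumeration takes time $M^{O(dk)}$. **We therefore assume $n>M^{60}$.** We have not optimized the powers of $M$.

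Let $B=[-M,M]^d$, and let $\varphi_s$ be the density of $p_s$. We use only the following elementary properties of the Gaussian.

- **(N1)** $\Pr[p_s\notin\frac12B]\le e^{-M}$.
- **(N2)** A slab of width $u$ contains $p_s$ with probability at most $u/2$.
- **(N3)** $\|\nabla\ln\varphi_s\|\le2\sqrt d\,M$ on $B$.
- **(N4)** The Fourier transform satisfies $\int_{\xi\notin B}|\hat\varphi_s(\xi)|\,d\xi\le n^{-2}M^{-d}$.

Let $\rho=\frac1n\sum_s\varphi_s$. It also satisfies (N3) and (N4). For a function $g$ we write $\mu_ng=\frac1n\sum_sg(p_s)$ and $\mu g=\int g\rho$, and likewise for sets.

**Lemma 1.** *Each of the following bounds fails with probability at most $2e^{-M}$.*

*(a) For a fixed set $A$, $\ |\mu_n(A)-\mu(A)|\le\frac12\mu(A)+3M/n$.*

*(b) For independent variables $Z_s$ with $|Z_s|\le b$ and $\mathbb E|Z_s|\le bw$, where $nw\ge M$,*
$$\Big|\sum_s(Z_s-\mathbb EZ_s)\Big|\le bM\sqrt{nw}.$$

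*Proof.* In (b) the variance of the sum is at most $nb^2w$. By Bernstein's inequality, the deviation exceeds $b(\sqrt{2nwM}+2M)$ with probability at most $2e^{-M}$. This gives (b). The same bound holds for the indicator of $A$ with $b=1$ and $w=\mu(A)$, and $\sqrt{2nwM}\le nw/2+M$ gives (a). □

### 2.3 Boxes and Depth

A *scale* is a power of two $\delta$ with $1/n\le\delta\le M^{-60}$. The smallest scale is called $\delta_1$, so $\delta_1<2/n$. The *boxes* of scale $\delta$ are the closed cubes of side $\delta$ that tile $B^k$. The *grid* is $\Gamma=B^k\cap\delta_1^3\mathbb Z^{dk}$. It has $n^{O(dk)}$ points and contains the corners and the midpoint of every box.

We shall apply Lemma 1 only to a list of sets and functions fixed before the noise is drawn. The list consists of $O(M)$ strips, and a bounded number of items for each pair formed by a box and a grid point. Call $S$ *typical* if $S\subset\frac12B$ and all these applications succeed. By a union bound,

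$$\Pr[S\text{ is not typical}]\le n^{O(dk)}e^{-M}\le e^{-M/2}\le\min\{e^{-t},\,n^{-C_0/2}\}. \tag{2}$$

For $x\in B$ and $q,z\in B^k$ we have

$$\big|\,\|x-q_j\|^2-\|x-z_j\|^2\big|\le4dM\,|q-z|\le\tfrac12M^2|q-z|. \tag{3}$$

Fix $z\in B^k$, and let $j=j(x)$ be the index that the Voronoi partition of $z$ gives to $x$. Freezing this assignment yields the quadratic function

$$G_z(q)=\frac1n\sum_s\|p_s-q_{j(p_s)}\|^2 .$$

Put $h_{z,q}(x)=\|x-q_{j(x)}\|^2-f_q(x)$ for $x\in B$, and $h_{z,q}(x)=0$ elsewhere. If $S\subset B$, then

$$F(q)=G_z(q)-\mu_nh_{z,q}. \tag{4}$$

Write $\gamma_i(x)=\|x-z_i\|^2-\|x-z_j\|^2\ge0$. Call $z$ *separated* if its centres are at mutual distance at least $M^{-2}$. In that case the *depth* of $x$ is

$$\eta(x)=\min_{i\ne j}\frac{\gamma_i(x)}{\|z_i-z_j\|^2}.$$

The depth is $0$ on the boundary of a Voronoi region and $1$ at its centre.

**Lemma 2.** *Let $z\in B^k$ be separated, and let $q\in B^k$ satisfy $|q-z|\le\Delta$.*

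*(a) Each translate of $\{\eta\le u\}$ contains $p_s$ with probability at most $M^2u$.*

*(b) If $x\in B$ and $\|x-q_i\|\le\|x-q_j\|$ for some $i\ne j=j(x)$, then $\gamma_i(x)\le M^2\Delta$ and $\eta(x)\le M^6\Delta$. Moreover, $0\le h_{z,q}\le M^2\Delta$.*

*(c) Let $\lambda>0$ and $\lambda(1-\eta(x))<1$. Then $x'=z_j+\lambda(x-z_j)$, where $j=j(x)$, is interior to the region of $z_j$, and $1-\eta(x')=\lambda(1-\eta(x))$.*

*Proof.* The distance from $x$ to the bisector of $z_i$ and $z_j$ is $\gamma_i(x)/(2\|z_i-z_j\|)$. So $\{\eta\le u\}$ lies in $\binom k2$ slabs of width $O(Mu)$, and (N2) gives (a). Part (b) follows by applying (3) to the indices $i$ and $j$. For (c), note that

$$1-\frac{\gamma_i(x)}{\|z_i-z_j\|^2}=\frac{2\langle x-z_j,\,z_i-z_j\rangle}{\|z_i-z_j\|^2}$$

is linear in $x-z_j$. □

**Lemma 3.** *Let $S$ be typical, $z\in B^k$ and $F(z)\le\mathrm{OPT}+1/M$. Then $z$ is separated, and each of its clusters has at least $M^{-3}n$ points.*

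*Proof.* Apply Lemma 1(a) and (N2) to the strips $\frac u{4k}\le x^{(1)}\le\frac{u+2}{4k}$, $u\in\mathbb Z$, that meet $B$. Each holds at most $n/(2k)$ points. Hence so does every strip of width $1/(4k)$ in the first coordinate.

Take an optimal clustering with $k-1$ centres. It has a cluster of $N\ge n/k$ points, with some mean $m$. At least half of these points differ from $m$ by at least $1/(8k)$ in the first coordinate. Replace $m$ by the two centres $m\pm(\beta,0,\dots,0)$, where $\beta=1/(16k)$. The squared error drops by at least $2\beta N/(16k)-N\beta^2\ge n/(256k^3)$. So any $k-1$ centres have mean squared error at least $\mathrm{OPT}+1/(256k^3)$.

Suppose that $z_j$ is within $M^{-2}$ of another centre, or that its cluster has fewer than $M^{-3}n$ points. In either case, deleting $z_j$ raises $F(z)$ by at most $4d/M$. This is a contradiction. □

## 3 Isolation of the Nearly Optimal Configurations

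For a scale $\delta$ put

$$\varepsilon_\delta=M^9\sqrt{\delta^3/n},\qquad\text{so that}\qquad M^9n^{-2}\le\varepsilon_\delta\le M^9\delta^2 .$$

Let $Q$ be a box of scale $\delta$ with midpoint $z$. For a given dataset, we say that $Q$ is

- *promising* if some $q\in Q\cap\Gamma$ has $F(q)\le\mathrm{OPT}+\varepsilon_\delta$;
- *isolated* if some $q\in Q\cap\Gamma$ has $F(q)<F(q')$ for every $q'\in\Gamma$ with $M^{31}\delta\le|q'-z|\le M^{-23}$.

Our goal is to count the promising boxes. The isolated ones are easy to count.

**Lemma 4.** *Every dataset has at most $(8M^{55})^{dk}$ isolated boxes of each scale.*

*Proof.* The distance between the midpoints of two isolated boxes cannot lie in $[2M^{31}\delta,\frac12M^{-23}]$, because each of the two witnesses $q$ would then be strictly better than the other. Cover $B^k$ by $(4M^{24})^{dk}$ cubes of side $\frac12M^{-23}$. Within one cube, the midpoints of isolated boxes are at mutual distance less than $2M^{31}\delta$. So there are at most $(2M^{31})^{dk}$ of them. □

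We next show that a promising box becomes isolated after a slight deformation of the data, and that this deformation changes probabilities very little.

### 3.1 Pushing Points Towards Their Centres

Fix $Q$, and suppose that $z$ is separated. Put

$$r=M^{22}\delta\le M^{-38},\qquad \tau=M^{-4}\sqrt{r/n}\le M^{-15}r .$$

Let $\omega$ be the continuous function that equals $0$ outside $[r,4r]$, equals $1$ on $[2r,3r]$, and is linear on the two remaining intervals. Define

$$T(x)=x+\theta(x)\,(z_{j(x)}-x),\qquad \theta(x)=\tau\,\omega(\eta(x)).$$

The map $T$ depends on $Q$ but not on the data. By Lemma 2(c), it keeps each point in its region and on its ray from $z_j$, and it changes the depth from $\eta$ to $\eta+\tau\omega(\eta)(1-\eta)$. This function of $\eta$ is strictly increasing and is the identity outside $[r,4r]$. Hence $T$ is a piecewise polynomial homeomorphism of $\mathbb R^d$.

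By convexity, $T(B)\subseteq B$. Since $T^{-1}$ moves points of $B$ by $O(M\tau)$, we also have $T(B)\supseteq\frac12B$. For typical $S$, Lemmas 1(a) and 2(a) give

$$\mu_n\{\eta\le M^6\delta\}\le2M^8\delta,\qquad \mu_n\{\eta\le4r\}\le M^3r. \tag{5}$$

**Lemma 5.** *If $S$ is typical and $Q$ is promising for $S$, then $Q$ is isolated for $T(S)$.*

*Proof.* Take $q\in Q\cap\Gamma$ with $F(q)\le\mathrm{OPT}+\varepsilon_\delta$. Let $q'\in\Gamma$ and $\Delta=|q'-z|$, and suppose that $M^9r=M^{31}\delta\le\Delta\le M^{-23}$. We must prove that the quantity

$$F_{T(S)}(q')-F_{T(S)}(q)=F(q')-F(q)+\mu_nD \tag{6}$$

is positive, where

$$D(x)=\big[f_{q'}(Tx)-f_q(Tx)\big]-\big[f_{q'}(x)-f_q(x)\big].$$

*The effect on one point.* If $Tx=x$, then $D(x)=0$. Let $x\in B$ be a point that moves, and let $j=j(x)$. Since $\eta(x)>r>M^6\delta$, Lemma 2(b) gives $f_q(x)=\|x-q_j\|^2$. Let $q'_i$ be a centre of $q'$ nearest to $Tx$. Using $f_q(Tx)\le\|Tx-q_j\|^2$ and $f_{q'}(x)\le\|x-q'_i\|^2$, we get

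$$D(x)\ \ge\ 2\theta(x)\langle z_j-x,\,q_j-q'_i\rangle\ \ge\ \theta(x)\big(2\langle z_j-x,\,z_j-z_i\rangle-M^2\Delta\big).$$

If $i=j$, this is at least $-\tau M^2\Delta$.

If $i\ne j$, Lemma 2(b) gives $\gamma_i(Tx)\le M^2\Delta$. The function $\gamma_i$ is affine and nonnegative on the region of $z_j$, so $\gamma_i(x)\le\gamma_i(Tx)/(1-\theta(x))\le2M^2\Delta$. Since $2\langle z_j-x,z_j-z_i\rangle=\|z_i-z_j\|^2-\gamma_i(x)$, it follows that

$$D(x)\ge\theta(x)\,(M^{-4}-3M^2\Delta)\ge\tfrac12M^{-4}\theta(x).$$

Now define

$$X=\{x\in\tfrac12B:\ h_{z,q'}(x)>0\},\qquad W=\{x\in B:\ 2r\le\eta(x)\le3r,\ h_{z,q'}(Tx)>0\}.$$

On $W$ we have $i\ne j$ and $\theta=\tau$. Together with (5), this yields

$$\mu_nD\ \ge\ \tfrac12M^{-4}\tau\,\mu_n(W)-M^5\Delta\,\tau r. \tag{7}$$

We distinguish two cases, according to how many points prefer another cluster under $q'$.

*Case 1: $\mu_n(X)\le M^{-6}\Delta$.* We show that $q'$ was already much worse than $q$. By (3), $F(z)\le\mathrm{OPT}+1/M$, so Lemma 3 applies to $z$. Let $m$ be the configuration formed by the means of the clusters of $z$. Since $G_z(m)\ge\mathrm{OPT}$, identity (1) gives

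$$G_z(y)\ge\mathrm{OPT}+M^{-3}|y-m|^2\qquad\text{for all }y. \tag{8}$$

By (4), (5) and Lemma 2(b),

$$G_z(q)\le F(q)+M^2\delta\cdot2M^8\delta\le\mathrm{OPT}+M^{11}\delta^2 .$$

So $|q-m|\le M^7\delta$, and therefore $|q'-m|\ge\Delta/2$. Applying (4) and (8) to $q'$, we obtain

$$F(q')\ge\mathrm{OPT}+\tfrac14M^{-3}\Delta^2-M^2\Delta\cdot M^{-6}\Delta\ge\mathrm{OPT}+M^{-4}\Delta^2 .$$

By (7), the quantity (6) is at least $M^{-4}\Delta^2-\varepsilon_\delta-M^5\Delta\tau r$. This is positive, because $\varepsilon_\delta\le M^{-53}\Delta^2$ and $M^5\Delta\tau r\le r^2\le M^{-18}\Delta^2$.

*Case 2: $\mu_n(X)>M^{-6}\Delta$.* We show that $W$ contains many points. Lemma 1(a) gives $\mu(X)\ge\frac23M^{-6}\Delta-2M/n$, where $M/n\le M^{-30}\Delta$. All points of $X$ have depth at most $M^6\Delta$. Those of depth at most $4r$ have measure at most $4M^2r\le4M^{-7}\Delta$. So the points of $X$ with depth in $[4r,M^6\Delta]$ have measure at least $\frac12M^{-6}\Delta$.

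Cover this range of depths by at most $2M^6\Delta/r$ intervals of length $r/2$. We find $u\in[4r,M^6\Delta]$ such that

$$X'=\{x\in X:\ u\le\eta(x)\le u+r/2\}\quad\text{satisfies}\quad\mu(X')\ge\tfrac14M^{-12}r .$$

Let $\lambda=(1-2r)/(1-u)$, so that $1\le\lambda\le1+2u$. Send each $x\in X'$ to $x'=z_j+\lambda(x-z_j)$, where $j=j(x)$. We claim that $x'\in W$.

By Lemma 2(c), $x'$ lies in the region of $z_j$ and has depth in $[2r,3r]$. Also $\|x'-x\|=O(M^7\Delta)=O(M^{-16})$, so $x'\in B$. The point $Tx'$ lies on the same ray and has depth at most $4r\le\eta(x)$. Hence $x$ belongs to the segment from $z_j$ to $Tx'$. The closed Voronoi region of $q'_j$ is convex, contains $z_j$ by Lemma 2(b), and does not contain $x$. So it does not contain $Tx'$, which proves the claim.

The map $x\mapsto x'$ is injective and does not decrease volume, and (N3) gives $\rho(x')\ge\rho(x)/2$. Thus $\mu(W)\ge\frac18M^{-12}r$. Since $M/n\le M^{-21}r$, Lemma 1(a) gives $\mu_n(W)\ge M^{-13}r$. By (7),

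$$\mu_nD\ge\big(\tfrac12M^{-17}-M^{-18}\big)\tau r\ge M^{-18}\tau r=M^2\varepsilon_\delta .$$

As $F(q')-F(q)\ge-\varepsilon_\delta$, the quantity (6) is again positive. □

### 3.2 Counting the Promising Boxes

We now regard a dataset as a point of $(\mathbb R^d)^n$, on which $T$ acts componentwise.

**Lemma 6.** *If $E$ is a Borel set of typical datasets, then $\Pr[S\in T(E)]\ge\frac12\Pr[S\in E]$.*

*Proof.* By a change of variables,

$$\Pr[S\in T(E)]=\mathbb E\Big[\mathbf 1_E(S)\prod_sJ_s(p_s)\Big],\qquad J_s(x)=\frac{\varphi_s(Tx)}{\varphi_s(x)}\det T'(x).$$

Lemma 2(c) implies $\langle\nabla\eta,x-z_j\rangle=-(1-\eta)$ almost everywhere. Therefore

$$\det T'=(1-\theta)^{d-1}\big(1-\theta+\tau\omega'(\eta)(1-\eta)\big)=1+O(\tau/r).$$

On $B$ the ratio of densities is $1+O(M^2\tau)$ by (N3), and $M^2\le1/r$.

Put $Z_s=(J_s(p_s)-1)\mathbf 1_B(p_s)$. Then $|Z_s|\le b:=M\tau/r$, and $Z_s=0$ unless $\eta(p_s)\le4r$. By (N1),

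$$\mathbb EZ_s=\Pr[p_s\in T(B)]-\Pr[p_s\in B]\ge-e^{-M}.$$

For typical $S$, Lemma 1(b) with $w=M^3r$ and the bound (5) give

$$\sum_sZ_s\ge-ne^{-M}-bM\sqrt{nM^3r}=-ne^{-M}-M^{-1/2},\qquad\sum_sZ_s^2\le b^2nM^3r=M^{-3}.$$

Since $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$, we conclude that $\prod_sJ_s(p_s)\ge\frac12$ on $E$. □

**Theorem 1.** *For every choice of $a_1,\dots,a_n$ and every scale $\delta$, the expected number of promising boxes of scale $\delta$ is $M^{O(dk)}$.*

*Proof.* For a box $Q$, let $E_Q$ be the set of typical datasets for which $Q$ is promising. If the midpoint of $Q$ is not separated, then $E_Q$ is empty by (3) and Lemma 3. Otherwise, Lemmas 6 and 5 give

$$\Pr[S\in E_Q]\le2\Pr[S\in T(E_Q)]\le2\Pr[Q\text{ is isolated for }S].$$

Sum over $Q$ and apply Lemma 4. By (2), the datasets that are not typical add at most $1$ to the expectation. □

## 4 Global Optimum Clustering

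To use Theorem 1 we must estimate $\min_QF$ to within a fraction of $\varepsilon_\delta$. In (4), the term $G_z$ is an explicit quadratic. We replace the other term by an integral against a polynomial, so that the minimization becomes a problem of real algebra whose size depends only on $M$, $k$ and $d$.

### 4.1 A Polynomial Estimate of the Density

We use the de la Vallée Poussin kernel

$$\kappa(u)=\frac{\cos Mu-\cos2Mu}{\pi Mu^2},\qquad K(x)=\kappa(x^{(1)})\cdots\kappa(x^{(d)}).$$

The function $\kappa$ is twice the Fejér kernel of bandwidth $2M$ minus the one of bandwidth $M$. Hence $\int|K|\le3^d$. Its Fourier transform takes values in $[0,1]$, equals $1$ on $[-M,M]$, and vanishes outside $[-2M,2M]$. Fourier inversion and (N4) give

$$\sup|\kappa^{(l)}|\le M(2M)^l\quad(l\ge0),\qquad\sup|K*\rho-\rho|\le n^{-2}M^{-d}. \tag{9}$$

Let $\rho_n(x)=\frac1n\sum_sK(x-p_s)$. Let $\ell$ be the largest power of two not exceeding $M^{-2}n^{-1/(d+1)}$, and cut $B$ into cubes of side $\ell$, called *pixels*. There are $M^{O(d)}n^{d/(d+1)}$ of them. One pass over the data stores the list, the number and the sum of the points in each pixel, as well as $\sum_s\|p_s\|^2$.

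**Lemma 7.** *If $S\subset B$, then in time $O(n)+M^{O(d)}n^{d/(d+1)}$ one can compute a polynomial $\tilde\rho$ of degree $O(M^3)$ with $|\tilde\rho-\rho_n|\le n^{-2}M^{-d}$ on $B$.*

*Proof.* In each pixel take a product grid with $l=3(d+1)$ equally spaced nodes per coordinate. Interpolate each factor of $K(x-p)$, as a function of $p$, at the nodes $y$ of the pixel of $p$. By (9),

$$\Big|K(x-p)-\sum_yL_y(p)K(x-y)\Big|=O\big(M^d(M\ell)^l\big)=O(n^{-3}M^{-2d}).$$

The Lagrange weights $L_y(p)$ do not depend on $x$, and $\sum_y|L_y(p)|=O(1)$. In time $O(n)$ we accumulate the weights $w_y=\frac1n\sum_sL_y(p_s)$, which satisfy $\sum_y|w_y|=O(1)$.

In $\sum_yw_yK(x-y)$, replace $\kappa$ by its Taylor polynomial at $0$ of degree $M^3-1$, with the common factor $1/\pi$ rounded to $2M$ bits. On $[-2M,2M]$ this changes $\kappa$ by at most

$$M(4M^2)^{M^3}/(M^3)!+O(M4^{-M})\le e^{-M}.$$

So the sum changes by $O(M^de^{-M})$ on $B$. The result is $\tilde\rho$, and expanding it costs $M^{O(d)}$ operations per node. □

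### 4.2 Estimating the Minimum on a Box

For a box $Q$ of scale $\delta$ with separated midpoint $z$, define

$$\tilde F_Q(q)=G_z(q)-\int_Bh_{z,q}\,\tilde\rho .$$

**Lemma 8.** *If $S$ is typical, then $|\tilde F_Q-F|\le\varepsilon_\delta/10$ on $Q$.*

*Proof.* Write $h=h_{z,q}$. Since $K$ is even, $\int h\rho_n=\mu_n(K*h)$ and $\int h\,(K*\rho)=\mu(K*h)$. By (4),

$$\tilde F_Q(q)-F(q)=(\mu_n-\mu)h-(\mu_n-\mu)(K*h)+\int h\,(\rho-K*\rho)+\int h\,(\rho_n-\tilde\rho).$$

The two integrals are $O(n^{-2})$, by (9) and Lemma 7.

By Lemma 2, $0\le h\le M^2\delta$, and $\mathbb E\,h(p_s-y)\le M^2\delta\cdot M^8\delta$ for every $y$. Integrating against $|K(y)|$ gives the same two bounds for $|K*h|$, multiplied by $3^d$. For $q\in\Gamma$, Lemma 1(b) with $w=M^8\delta$ therefore bounds the first two terms by $O(M^7\sqrt{\delta^3/n})$.

Any other $q\in Q$ is within $8n^{-3}$ of a point of $Q\cap\Gamma$. By (3), this changes the first two terms by $O(M^2n^{-3})$. The total is $O(M^{-2}\varepsilon_\delta)$. □

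**Lemma 9.** *If $S$ is typical, a number $v(Q)$ with $|v(Q)-\min_QF|\le\varepsilon_\delta/5$ can be computed from the pixels and $\tilde\rho$ in time $M^{O(dk)}n^{d/(d+1)}$.*

*Proof.* We first compute $G_z$, for which we need the number and the sum of the points in each cluster of $z$. Call a pixel a *border pixel* if it is within distance $M^4/n$ of a bisector of two centres of $z$. Any other pixel lies inside one region, and we use its stored totals. By (N2) and Lemma 1(a), the border pixels hold $O(n\ell+M^4)$ points, which we treat one by one.

Let $V_j(q)$ be the part in $B$ of the closed Voronoi region of $q_j$. The centres of any $q\in Q$ are distinct, so

$$\int_Bh_{z,q}\,\tilde\rho=\sum_j\int_{V_j(z)}\|x-q_j\|^2\tilde\rho(x)\,dx-\sum_j\int_{V_j(q)}\|x-q_j\|^2\tilde\rho(x)\,dx .$$

Each $V_j(q)$ is a full-dimensional polytope given by $k-1+2d$ linear inequalities, whose coefficients have degree at most $2$ in $q$. Consider all minors of the $k$ augmented coefficient matrices. By Cramer's rule, their signs determine which sets of $d$ inequalities define a vertex, and which inequalities are tight at that vertex. So they determine the face lattices, and hence the barycentric subdivisions, where the barycentre of a face is the average of its vertices.

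For a fixed sign vector, the vertices of the resulting simplices are rational functions of $q$ of degree $O(1)$, with a common nonvanishing denominator. Fix also the orientation of each simplex. This divides $Q$ into $O(1)$ pieces, each described by $O(1)$ sign conditions of degree $O(1)$.

On one piece, parametrize each simplex affinely by the standard simplex and integrate monomial by monomial. The integrals over the fixed polytopes $V_j(z)$ are computed in the same way. All polynomials involved have degree $O(M^3)$ and at most $dk+d$ variables. After $M^{O(dk)}$ operations we have written $\tilde F_Q$ on that piece as a rational function of degree $O(M^3)$.

For any $v$, Proposition 1 now decides in time $M^{O(dk)}$ whether some $q\in Q$ has $\tilde F_Q(q)\le v$. Bisection on $[-1,M^3]$ finds $\min_Q\tilde F_Q$ to within $n^{-2}\le\varepsilon_\delta/10$ in $O(\log n)=O(M)$ steps. Lemma 8 finishes the proof. □

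### 4.3 Solving the Smallest Boxes Exactly

**Lemma 10.** *Let $S\subset B$, and let $Q$ be a box of scale $\delta_1$ with midpoint $z$. One can compute a description of a partition with squared error at most $n\min_QF$, together with its exact error. If $S$ is typical and $z$ is separated, this takes time $M^{O(dk)}n^{d/(d+1)}$.*

*Proof.* Call $p\in S$ *undecided* if $\gamma_i(p)\le M^2\delta_1$ for some $i\ne j(p)$. By (3), every other point keeps the index $j(p)$ for all $q\in Q$. List the labelled Voronoi partitions of the undecided points as in Section 2.1, and complete each one with the fixed indices of the other points. The error of each candidate follows from the sizes and sums of its clusters. The candidates include the Voronoi partition of every $q\in Q$, so the best one has the required error. It is described by $z$ and the indices of the undecided points.

If $z$ is separated, the undecided points lie in border pixels and have depth at most $M^6\delta_1$. For typical $S$ there are at most $4M^8$ of them, by (5). They and the totals of the other points are found as in Lemma 9. The enumeration takes time $M^{O(dk)}$. □

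### 4.4 The Algorithm

**Algorithm 1** Global optimum of a noisy dataset

```
if n ≤ M^60 or S is not contained in B then
    return the result of full enumeration
compute the pixels and the polynomial of Lemma 7
L := all boxes of scale M^(-60)
for each scale δ, in decreasing order, do
    remove from L the boxes whose midpoint is not separated
    if L is empty then return an arbitrary partition
    compute v(Q) for all Q in L, and their minimum v*
    remove from L the boxes with v(Q) > v* + (2/5) ε_δ
    if δ > δ_1 then replace each box of L by its 2^(dk) children
end for
apply Lemma 10 to each box of L
return the best partition found
```

**Theorem 2.** *Fix $k\ge2$ and $d\ge1$. Let $0<\sigma\le1$ and $t\ge\ln n$, and let $S$ be obtained from any $n$ points of the unit ball by adding independent Gaussian noise of covariance $\sigma^2I$. With probability at least $1-e^{-t}$, Algorithm 1 returns a globally optimal k-means clustering of $S$. Its expected running time is*

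$$O\Big(n+n^{d/(d+1)}(1/\sigma+t)^{O(dk)}\Big).$$

*Proof.* The case $n\le M^{60}$ was settled in Section 2.2. Let $S$ be typical, and let $q^*\in B^k$ minimize $F$. We claim that $L$ always has a box containing $q^*$. The midpoint of such a box $Q^*$ is separated, by (3) and Lemma 3. By Lemma 9,

$$\mathrm{OPT}-\varepsilon_\delta/5\le v^*\le v(Q^*)\le\mathrm{OPT}+\varepsilon_\delta/5 .$$

So $Q^*$ is not removed, and one of its children contains $q^*$. This proves the claim. At the last scale, Lemma 10 produces an optimal partition. The probability bound follows from (2).

A box that survives at scale $\delta$ satisfies

$$\min_QF\le v^*+\tfrac35\varepsilon_\delta\le\mathrm{OPT}+\tfrac45\varepsilon_\delta .$$

Rounding to $Q\cap\Gamma$ changes $F$ by $O(M^2n^{-3})\le\varepsilon_\delta/5$, so this box is promising. Every box examined is therefore one of the $M^{O(dk)}$ initial boxes, or a child of a promising box. There are $O(M)$ scales. By Theorem 1 and Lemmas 7, 9 and 10, typical datasets contribute $O(n)+M^{O(dk)}n^{d/(d+1)}$ to the expected time. This includes writing out the final partition.

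On any dataset, the algorithm examines $n^{O(dk)}$ boxes and spends time $n^{O(dk)}$ on each. By (2), the datasets that are not typical contribute $O(1)$. □

**Corollary 1.** *For all $k$ and $d$ there is $c>0$ such that, whenever $\sigma\ge n^{-c}$, the global optimum is found in expected time $O(n)$ with probability at least $1-e^{-n^c}$.*

*Proof.* Take $t=n^c+\ln n$, with $c$ so small that $(1/\sigma+t)^{O(dk)}=O(n^{1/(d+1)})$. □

The result also applies to a sample from any fixed finite mixture of Gaussians, given a lower bound $\sigma_0^2>0$ on the eigenvalues of their covariance matrices. Such a sample has the form $a_s+\sigma_0g_s$, with the $a_s$ independent of the $g_s$. Moreover, $\max_s\|a_s\|\le\sigma_0n^c$ except with probability $e^{-\Omega(n^{2c})}$. After conditioning on the $a_s$ and rescaling, Corollary 1 gives linear expected time, however much the components overlap.

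### 4.5 A Version That Never Errs

Algorithm 1 relies on the estimate of Lemma 8 without verifying it. A weaker pruning rule needs no such trust.

**Algorithm 2** Certified global optimum

```
run Algorithm 1 with t = ln n, replacing the body of the loop by:
    compute F(z) at the midpoint z of each box in L, and the minimum v*
    remove from L the boxes with F(z) > v* + d δ²
    if δ > δ_1 then replace each box of L by its 2^(dk) children
```

**Theorem 3.** *Algorithm 2 returns a globally optimal clustering of every dataset. On the noisy datasets of Theorem 2, its expected running time is $O\big(n^{1+dk/4}(1/\sigma+\log n)^{O(dk)}\big)$.*

*Proof.* We may assume that $S\subset B$. Suppose that a box with midpoint $z$ contains a minimizer $q^*$. Applying (1) to the clusters of $q^*$ gives $F(z)\le\mathrm{OPT}+d\delta^2$. So this box is never removed, and correctness follows from Lemma 10.

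The same inequality shows that every surviving midpoint has $F(z)\le\mathrm{OPT}+2d\delta^2$. We count the survivors at scale $\delta$. If $\delta>M^{-45}n^{-1/4}$, there are only $M^{O(dk)}n^{dk/4}$ boxes in all.

Otherwise, let $\delta'$ be the least power of two with $\delta'^3\ge n\delta^4$. Then $\delta\le\delta'\le M^{-60}$ and $\varepsilon_{\delta'}\ge M^9\delta^2$. Hence every survivor lies in a promising box of scale $\delta'$. Such a box contains

$$(\delta'/\delta)^{dk}\le2^{dk}(n\delta)^{dk/3}\le2^{dk}n^{dk/4}$$

boxes of scale $\delta$. By Theorem 1, the expected number of survivors is again $M^{O(dk)}n^{dk/4}$.

Each evaluation of $F$ costs $O(n)$. For typical $S$ the surviving midpoints are separated by Lemma 3, so the time bound of Lemma 10 applies. The remaining datasets contribute $O(1)$, as before. □

## 5 How Much Noise Is Needed?

In Theorem 2 the exponent of $1/\sigma$ grows with the parameters. Some such growth is necessary. We use Theorem 3 of [4]: the decision version of 2-means is W[1]-hard with parameter $d$, even for integer points whose coordinates are bounded by a fixed polynomial in $n$. The next statement concerns bit complexity, with the noisy coordinates rounded to a precision finer than $\sigma$.

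**Proposition 2.** *Suppose that an algorithm finds an optimal 2-means clustering of every noisy dataset with probability at least $9/10$, in expected time $g(d)(n/\sigma)^{O(1)}$ for some computable $g$. Then every problem in W[1] has a randomized fixed-parameter algorithm.*

*Proof.* Take an instance as above, with all points of norm at most $U$, where $1\le U\le\sqrt d\,n^{O(1)}$. The error of a partition is a rational number with denominator at most $n^2$. So two distinct errors differ by at least $n^{-4}$.

The error of a fixed partition is the squared norm of an orthogonal projection of the data matrix. Moving each point by at most $\beta\le1$ therefore changes it by at most $3nU\beta$. For $\beta=1/(7Un^5)$, an optimal partition of the moved points is thus optimal for the original ones.

Scale the instance into the unit ball and add noise with $\sigma=\beta/(20U\sqrt{nd})$. By Markov's inequality, with probability at least $0.99$ no point moves by more than $\beta$ in the original units, rounding included. Since $1/\sigma$ is polynomial in $n$ and $d$, the assumed algorithm, stopped at ten times its expected time bound, decides the instance with probability greater than $2/3$. □

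## 6 Conclusion

For fixed $k$ and $d$, a small amount of Gaussian noise reduces the time needed to find the exact k-means optimum to $O(n)$. The enumeration of Voronoi partitions in [11, 13] remains the last step of the method. For constant $\sigma$ and $t=\ln n$, it is applied only to polylogarithmically many points, in an expected polylogarithmic number of boxes.

The constants in our analysis are very large, and we make no claim of practical speed. Two questions remain open. The first is whether the optimum of a noisy dataset can be certified with an exponent independent of $k$ and $d$. The second is to determine the exact exponent of $1/\sigma$.

## References

1. P. K. Agarwal, H.-C. Chang, K. Munagala, E. Taylor, and E. Welzl. Clustering under perturbation stability in near-linear time. arXiv:2009.14358, 2020.
2. D. Aloise, A. Deshpande, P. Hansen, and P. Popat. NP-hardness of Euclidean sum-of-squares clustering. *Machine Learning*, 75:245–248, 2009.
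3. D. Arthur, B. Manthey, and H. Röglin. k-means has polynomial smoothed complexity. In *FOCS*, 2009. arXiv:0904.1113.
4. T. Bai, F. Fomin, and X. Xu. Exact Euclidean k-means: faster in the plane, hard beyond it. arXiv:2612.26377, 2026.
5. S. Basu, R. Pollack, and M.-F. Roy. A new algorithm to find a point in every cell defined by a family of polynomials. In *Quantifier Elimination and Cylindrical Algebraic Decomposition*, pages 341–350. Springer, 1998.
6. R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4):855–881, 2006.
7. S. Chatterjee. A general method for lower bounds on fluctuations of random variables. *Annals of Probability*, 47(4):2140–2171, 2019.
8. S. Chi and J. Lian. A deterministic O(n log n) algorithm for fixed-link shortest paths in concave Monge graphs. arXiv:2611.37194, 2026.
9. L. Devroye. A note on the usefulness of superkernels in density estimation. *Annals of Statistics*, 20(4):2037–2056, 1992.
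10. Z. Friggstad, K. Khodamoradi, and M. R. Salavatipour. Exact algorithms and lower bounds for stable instances of Euclidean k-means. In *SODA*, 2019. arXiv:1807.05443.
11. D. Gómez, C. Tîrnăucă, J. L. Balcázar, J. L. Montaña, and E. Castillo Villar. Global optimality in k-means clustering and discretization. Manuscript.
12. K. Hua, M. Shi, and Y. Cao. A scalable deterministic global optimization algorithm for clustering problems. In *ICML*, 2021.
13. M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *Symposium on Computational Geometry*, pages 332–339, 1994.
14. S. P. Lloyd. Least squares quantization in PCM. *IEEE Transactions on Information Theory*, 28(2):129–137, 1982.
15. M. Mahajan, P. Nimbhorkar, and K. Varadarajan. The planar k-means problem is NP-hard. *Theoretical Computer Science*, 442:13–21, 2012.
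16. D. Pollard. A central limit theorem for k-means clustering. *Annals of Probability*, 10(4):919–926, 1982.
17. D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3):385–463, 2004.
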